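# A multigrid-reduction-in-time solver with linear work and logarithmic depth for unsteady fractional Laplacian problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel-in-time methods aim to shorten the sequential part of a computation without increasing the order of its cost. We show that both aims can be met for the spectral fractional heat equation, discretized by $N$ backward Euler steps and by linear finite elements with $n$ unknowns on a uniformly refined triangulation. The ratio of two time steps may grow polynomially with the distance between their indices, which allows algebraically graded meshes. We construct a single multigrid-reduction-in-time (MGRIT) V-cycle whose error, for all data, is at most a prescribed fraction of the time discretization error plus a relative tolerance $\varepsilon$. In exact arithmetic, and after a data-independent scalar setup, it has work $O(n(N+\log^4\varepsilon^{-1}))$ and parallel depth $O(\log(Nn/\varepsilon))$. The constants do not depend on the fractional order or, if the Caffarelli–Silvestre extension is used, on the mesh in the extended variable. A lower bound shows that, for $\varepsilon\le1/N$, depth of order $\log N$ is necessary. To our knowledge, the combination of linear work and logarithmic depth is new even for the classical heat equation.

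**Keywords:** fractional Laplacian, Caffarelli–Silvestre extension, multigrid-in-time, nonuniform time mesh, parallel complexity.

## 1. Introduction

Fractional powers of the Laplacian model diffusion driven by jumps. We consider

$$
\partial_tu+(-\Delta)^{\alpha/2}u=f\ \text{ in }\Omega\times(0,T],\qquad u(\cdot,0)=u_0,\tag{1.1}
$$

where $0<\alpha\le2$ and $(-\Delta)^{\alpha/2}$ is the spectral power of the Dirichlet Laplacian on a bounded domain $\Omega\subset\mathbb R^d$. A discrete solution with $N$ time steps and $n$ spatial unknowns consists of $Nn$ numbers. The ideal solver would compute it in $O(Nn)$ operations, arranged in $O(\log(Nn))$ parallel steps.

The first obstacle is nonlocality. For $\alpha<2$ the Caffarelli–Silvestre extension [1] gives a local problem on $\Omega\times(0,\infty)$, whose discretization was analyzed in [2]. With $M$ mesh points in the extended variable, each time step has about $nM$ unknowns, and the multigrid method of Chen et al. [3] solves the stationary problem at a nearly uniform rate. High-order and sparse discretizations of the extension [4, 5] and rational approximations [6, 7] replace the factor $M$ by powers of logarithms.

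The second obstacle is the sequential nature of time stepping, which parareal [8] and MGRIT [9] were designed to overcome. Southworth [10] proved tight two-level bounds, and Hessenthaler et al. [11] gave multilevel bounds for uniform steps. Yue et al. [12], whose paper is our starting point, combined MGRIT with the extension and the solver of [3]. They proved a two-level bound on nonuniform time meshes, assuming exact spatial solves, and left the multilevel analysis for future work. Their method performs at least of order $NnM$ operations per iteration.

For the classical heat equation, polylogarithmic parallel time goes back to Horton et al. [13], and logarithmic lower bounds to Worley [14]. The best result we know is due to van Venetië and Westerdiep [15]. They reach discretization accuracy with linear work and depth $O(\log^2(Nn))$, by nested iteration for a space-time discretization that covers more general local operators than ours.

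We attain both ideal bounds for the backward Euler discretization of (1.1). We assume that the spatial mesh is uniformly refined and that $\tau_i\le(1+|i-j|)^\gamma\tau_j$ for all time steps $\tau_i,\tau_j$. Theorem 2 provides an approximation $\tilde U$ of the discrete solution $U$ such that

$$
|||\tilde U-U|||\le\eta\,|||\delta U|||+\varepsilon\,|||U|||.
$$

Here $|||\cdot|||$ is the parabolic energy norm and $\delta U$ is the sequence of increments, whose norm is at most twice the time discretization error. Fix $\gamma$, $\eta$ and $p\ge1$, take $\varepsilon=(Nn)^{-p}$, and suppose that $N\ge\log^4n$ and $n\ge\log^3N$. Then the work is $O(Nn)$ and the depth is $O(\log(Nn))$, apart from $O(\log^3(Nn))$ evaluations of a scalar function. No regularity of the data and no convexity of $\Omega$ is needed.

Three devices are combined.

- Restriction and interpolation are written so that approximate operators act only on *differences* in time. Their errors are then proportional to $\delta U$, and one V-cycle replaces the whole nested iteration.
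- Coarse levels use the exact reduced propagators, evaluated with increasing accuracy. The coarsening factors grow so quickly that there are only $O(\log\log N)$ levels.
- The propagators are evaluated by a spatial iteration in which distant levels exchange delayed information. Its depth is independent of $n$.

Some ingredients have precedents. Level-dependent accuracy is used in variable order panel clustering [16], and rapidly growing blocks in prefix circuits [17]. Delayed and concurrent iterations go back to [18, 19]. Contour quadrature for operator functions is standard [20], and Lemma 1 uses the familiar perturbation argument for the decay of inverse matrices [21].

Section 2 describes the scheme and constructs the spatial solver. Section 3 presents the V-cycle, proves the main theorem and applies it to the extension. Section 4 relates the bound to the discretization error and proves the lower bound. Section 5 concludes.

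## 2. Mathematical preliminaries

### 2.1. The fully implicit discrete FE scheme

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope. Let $\mathcal J_0$ be a conforming simplicial triangulation with an interior vertex, and let $\mathcal J_\ell$ be its $\ell$-th uniform, shape-regular dyadic refinement. Let $S_\ell\subset H_0^1(\Omega)$ be the linear finite element (FE) space on $\mathcal J_\ell$. We put $S=S_{\ell_*}$ and $n=\dim S\ge2$, and define $L:S\to S$ by $(Lv,w)=(\nabla v,\nabla w)$.

The $L^2$ norm is $\|\cdot\|$, and spaces are complexified when necessary. The constants in $\lesssim$ and $\simeq$ depend only on $\mathcal J_0$. In particular, $\dim S_\ell\simeq2^{d\ell}$.

A function $\psi$ is *positive real* if it is holomorphic in $\operatorname{Re}\zeta>0$, has positive real part there, and is real on $(0,\infty)$. One example is $\psi(\zeta)=\zeta^{\alpha/2}$, $0<\alpha\le2$. Section 3.3 shows that the discretized extension gives another. Set $A=\psi(L)$ and $\|v\|_A=\|A^{1/2}v\|$.

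On a mesh $0=t_0<\dots<t_N=T$ with $N\ge2$ and $\tau_j=t_j-t_{j-1}$, we solve

$$
\frac{U_j-U_{j-1}}{\tau_j}+AU_j=f_j,\qquad j=1,\dots,N.\tag{2.1}
$$

The data $U_0,f_j\in S$ are given by their load vectors, and the output consists of nodal values. We assume that, for some $\gamma\ge0$,

$$
\tau_i\le(1+|i-j|)^\gamma\,\tau_j\qquad\text{for all }i,j.\tag{2.2}
$$

Uniform meshes have $\gamma=0$. The graded mesh $t_j=T(j/N)^\varpi$, $\varpi\ge1$, satisfies (2.2) with $\gamma=2\varpi$, because $j^{\varpi-1}\le j^\varpi-(j-1)^\varpi\le\varpi j^{\varpi-1}$. Any mesh satisfies it with $\gamma=\log_2(\tau_{\max}/\tau_{\min})$.

We use the norm

$$
|||U|||=\max_{1\le j\le N}\|U_j\|+\Big(\sum_{j=1}^N\tau_j\|U_j\|_A^2\Big)^{1/2}.
$$

The quantity $|||\delta U|||$ is defined in the same way from $\delta U_j=U_j-U_{j-1}$, with $2\le j\le N$.

An algorithm is a circuit of exact scalar operations, each with at most two arguments. Its *work* is the number of operations. Its *depth* is the length of the longest chain of dependent operations.

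Write $\langle t\rangle=\max(t,1/t)$ and $\Sigma=\{\zeta\ne0:|\arg\zeta|\le\pi/4\}$. For $\mu>0$, the Schwarz–Pick lemma gives

$$
\Big|\frac{\psi(\zeta)-\psi(\mu)}{\psi(\zeta)+\psi(\mu)}\Big|\le\Big|\frac{\zeta-\mu}{\zeta+\mu}\Big|.
$$

Taking first $\zeta=\lambda>0$, and then $\zeta\in\Sigma$ with $\mu=|\zeta|$, we obtain

$$
\psi(\lambda)\le\langle\lambda/\mu\rangle\psi(\mu),\qquad
\tfrac13\psi(|\zeta|)\le\operatorname{Re}\psi(\zeta)\le|\psi(\zeta)|\le3\psi(|\zeta|).\tag{2.3}
$$

These bounds are the reason why our constants do not depend on $\psi$.

### 2.2. The multilevel decomposition in space

Let $W_0=S_0$, and let $W_\ell$ be the $L^2$-orthogonal complement of $S_{\ell-1}$ in $S_\ell$. Let $\Delta_\ell$ be the orthogonal projection onto $W_\ell$, and put $\Lambda=\sum_{\ell\le\ell_*}4^\ell\Delta_\ell$. We use three published facts.

**(P1)** [22] The spaces $W_\ell$ have uniformly $L^2$-stable bases, called prewavelets. The matrix expressing the basis of $W_\ell$ in the nodal basis of $S_\ell$ has $O(1)$ nonzero entries in each row and column.

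**(P2)** [23] $\|\nabla v\|^2\simeq(\Lambda v,v)$ for $v\in S$.

**(P3)** [24] $|(\nabla v,\nabla w)|\lesssim2^{-|\ell-\ell'|/2}\,2^{\ell+\ell'}\|v\|\|w\|$ for $v\in S_\ell$ and $w\in S_{\ell'}$.

The *primal coordinates* of $v$ are its coefficients in the $L^2$-normalized prewavelet basis. Its *dual coordinates* are its inner products with that basis. The mass matrix is sparse and block diagonal with respect to the levels, so primal coordinates give dual ones in work $O(n)$ and depth $O(1)$.

Successive restrictions turn a load vector into dual coordinates. Successive prolongations turn primal coordinates into nodal values. Each of these two transforms is exact and has work $O(n)$ and depth $O(\log n)$.

A weight $w:(0,\infty)\to(0,\infty)$ has *order* $\sigma$ if $w(\lambda)\le\langle\lambda/\mu\rangle^\sigma w(\mu)$ for all $\lambda,\mu>0$.

**Lemma 1.** *There is $\theta\in(0,1/8)$, depending only on $\mathcal J_0$, with the following properties.*

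*(a) If $w$ has order $\frac12+\theta$, then $\|w(L)v\|\simeq\|w(\Lambda)v\|$.*

*(b) If $w_1,w_2$ have order $\frac12$ and $|F|\le w_1/w_2$ on $(0,\infty)$, then*

$$
w_2(4^\ell)\,\|\Delta_\ell F(L)\Delta_{\ell'}\|\lesssim4^{-\theta|\ell-\ell'|}\,w_1(4^{\ell'}).
$$

**Proof.** By (P2), $B=\Lambda^{-1/2}L\Lambda^{-1/2}$ and its inverse are uniformly bounded. By (P3) and the Schur test,

$$
\|\Lambda^{2\theta}B\Lambda^{-2\theta}-B\|\lesssim\sum_{j\ge1}2^{-j/2}(4^{2\theta j}-1).
$$

The right-hand side tends to zero with $\theta$. Fix $\theta$ so small that $\Lambda^{2\theta}B\Lambda^{-2\theta}$ and its inverse are uniformly bounded.

The Löwner–Heinz inequality and (P2) give $\|L^sv\|\simeq\|\Lambda^sv\|$ for $|s|\le\frac12$. With $s_0=\frac12+2\theta$ it follows that

$$
\|L^{s_0}v\|\simeq\|\Lambda^{2\theta-1/2}Lv\|=\|(\Lambda^{2\theta}B\Lambda^{-2\theta})\Lambda^{s_0}v\|\simeq\|\Lambda^{s_0}v\|.
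$$

Taking adjoints gives the same equivalence for $-s_0$.

Let $E_j$, $j\in\mathbb Z$, be the spectral projection of $L$ for $[4^j,4^{j+1})$. Applying the two equivalences to $E_jv$ gives

$$
\|\Delta_\ell E_j\|\lesssim4^{-s_0|\ell-j|}.
$$

In (a), multiplying this bound by $(w(4^\ell)/w(4^j))^{\pm1}$ leaves the summable factor $4^{-\theta|\ell-j|}$. The Schur test proves both inequalities. For (b), insert $\sum_jE_j$ and use $\sum_j4^{-2\theta(|\ell-j|+|j-\ell'|)}\lesssim4^{-\theta|\ell-\ell'|}$. ∎

### 2.3. A spatial solver of small depth

For $\arg\zeta=\pm\pi/6$, set $\|v\|_\zeta^2=((L+|\zeta|)v,v)$. The form $((L-\zeta)v,w)$ is bounded in this norm and satisfies

$$
\operatorname{Re}\big[e^{\pm5\pi i/12}((L-\zeta)v,v)\big]=\cos(5\pi/12)\,\|v\|_\zeta^2.\tag{2.4}
$$

**Lemma 2.** *Let $P=\sum\Delta_\ell$, summed over at most $s$ consecutive levels, the highest being $\bar\ell$. Let $\arg\zeta=\pm\pi/6$, and let $u_P\in PS$ solve $P(L-\zeta)u_P=Pv$. There is $\varrho<1$, depending only on $\mathcal J_0$, such that for each integer $t\ge1$ a linear algorithm maps the dual coordinates of $v$ to the primal coordinates of some $u^t\in PS$ with*

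$$
|\zeta|\,\|u^t-u_P\|\lesssim\varrho^t\|v\|.
$$

*Its work is $O(ts\dim S_{\bar\ell})$ and its depth is $O(t)$.*

**Proof.** Write the equation in the prewavelet basis of $PS$. Scale level $\ell$ on both sides by $(4^\ell+|\zeta|)^{-1/2}$, and multiply by the phase in (2.4). By (P1), (P2) and (2.4), the resulting matrix is uniformly bounded and has uniformly positive Hermitian part. The Euclidean norm of the scaled coordinates is equivalent to $\|\cdot\|_\zeta$. After multiplication by a small fixed constant, the equation therefore becomes

$$
\mathbf y=\mathbf g+\mathbf K\mathbf y,\qquad\|\mathbf K\|\le q<1.
$$

Let $\mathbf K_j$ contain the blocks of $\mathbf K$ with $|\ell-\ell'|=j$. The mass matrix is block diagonal, so (P3) gives $\|\mathbf K_j\|\le C2^{-j/2}$ for $j\ge1$. Choose $j_0\ge1$ such that $C\sum_{j>j_0}2^{-j/4}\le(1-q)/4$. Put

$$
\mathbf K_*=\sum_{j\le j_0}\mathbf K_j,\qquad\varrho=\max\Big\{2^{-1/4},\frac{1+3q}{3+q}\Big\}.
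$$

Then $\|\mathbf K_*\|\le(1+3q)/4$, and hence

$$
\|\mathbf K_*\|\varrho^{-1}+\sum_{j>j_0}\|\mathbf K_j\|\varrho^{-j}\le1.\tag{2.5}
$$

Set $\mathbf y^t=0$ for $t\le0$, and iterate with delays:

$$
\mathbf y^t=\mathbf g+\mathbf K_*\mathbf y^{t-1}+\sum_{j>j_0}\mathbf K_j\mathbf y^{t-j}.
$$

The bound $|\mathbf y^t-\mathbf y|\le\varrho^t|\mathbf y|$ holds for $t\le0$, and (2.5) extends it to all $t$ by induction. The error estimate follows from $|\zeta|^{1/2}\|\cdot\|\le\|\cdot\|_\zeta$ and $\|u_P\|_\zeta\lesssim|\zeta|^{-1/2}\|v\|$.

A block of $\mathbf K_j$ is applied by $j$ prolongations or restrictions and $O(1)$ sparse products on the finer of its two levels. Since the dimensions grow geometrically, $\mathbf K_j$ has work $O(\dim S_{\bar\ell})$ and depth at most $C_0(j+1)$. This gives the work bound.

For the depth, suppose that $\mathbf y^{t'}$ is available at time $C_1t'$ for all $0\le t'<t$, where $C_1\ge C_0+1$. Then $\mathbf K_j\mathbf y^{t-j}$ is available at time $C_1(t-j)+C_0(j+1)$. These deadlines increase by at least one when $j$ decreases by one. Adding the terms in order of decreasing $j$ therefore costs only one time unit beyond the last deadline. The term $\mathbf K_*\mathbf y^{t-1}$ is available at time $C_1(t-1)+O(1)$. For a sufficiently large fixed $C_1$, we obtain $\mathbf y^t$ by time $C_1t$. ∎

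**Theorem 1.** *Let $F$ be holomorphic in $\operatorname{Re}\zeta>0$ and real on $(0,\infty)$, and let $0<\epsilon\le\frac12$. There is a linear map $\tilde F$, taking dual to primal coordinates, with work $O(n\log^4\epsilon^{-1})$ and depth $O(\log\epsilon^{-1})$, such that*

$$
\|w_2(L)(\tilde F-F(L))v\|\le\epsilon\,\|w_1(L)v\|\tag{2.6}
$$

*for every pair of weights of order $\frac12$ that satisfies $|F(\zeta)|\le w_1(|\zeta|)/w_2(|\zeta|)$ on $\Sigma$. The map depends on $F$ only through its values at $O(\log n\,\log^2\epsilon^{-1})$ points. These points do not depend on $F$, and the values are taken as given.*

**Proof.** Split the levels into consecutive groups of $r$ levels. Fix a group with first level $\ell_0$, and put $\mu=4^{\ell_0}$ and $\omega=w_1(\mu)/w_2(\mu)$. Let $P_0$, $P_1$ and $P$ project onto the existing levels in

$$
[\ell_0,\ell_0+r),\qquad[\ell_0-r,\ell_0+2r),\qquad[\ell_0-r',\ell_0+r'],
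$$

respectively, where $r'\ge2r$. We first construct $Y=P_1YP_0$, independently of the weights, such that

$$
\|Y-P_1F(L)P_0\|\lesssim2^{-4r}\omega.\tag{2.7}
$$

*Rational approximation.* On $\Sigma$ we have $|F(\zeta)|\le\omega\langle|\zeta|/\mu\rangle$. For $R\ge1$, let

$$
G(\zeta)=F(\zeta)\Big(1+\frac{\zeta}{R\mu}\Big)^{-2}\Big(1+\frac{\mu}{R\zeta}\Big)^{-2}.
$$

Then $|G(\zeta)|\le\omega R^2\langle|\zeta|/\mu\rangle^{-1}$ on $\Sigma$. For $\lambda>0$,

$$
|F(\lambda)-G(\lambda)|\le\omega\langle\lambda/\mu\rangle\min\{1,4\langle\lambda/\mu\rangle/R\}\lesssim\omega R^{-2\theta}\langle\lambda/\mu\rangle^{1+2\theta}.
$$

Represent $G(\lambda)$ by Cauchy's formula on the rays $\zeta=\mu e^{y\pm i\pi/6}$, $y\in\mathbb R$. The integrand $G(\zeta)\zeta/(\zeta-\lambda)$ is holomorphic on $|\operatorname{Im}y|\le\pi/12$. It is bounded there by $C\omega R^2e^{-|\operatorname{Re}y|}$, uniformly in $\lambda>0$. By the error bound for the trapezoidal rule in a strip [20, Theorem 5.1], the rule with step $h\le1$ and $2Q+1$ nodes on each ray gives

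$$
g(\lambda)=\sum_\nu\frac{c_\nu\zeta_\nu}{\lambda-\zeta_\nu},\qquad\sum_\nu|c_\nu|\lesssim\omega R^2,\qquad
\sup_{\lambda>0}|G-g|\lesssim\omega R^2\big(e^{-\pi^2/(6h)}+e^{-Qh}\big).
$$

Apply Lemma 1(a) to $\rho(\lambda)=\langle\lambda/\mu\rangle^{1/2+\theta}$. It gives $\|\rho(L)P_0\|\lesssim2^{2r}$ and $\|P_1\rho(L)\|\lesssim2^{4r}$. Hence

$$
\|P_1(F-g)(L)P_0\|\lesssim2^{6r}\omega\big(R^{-2\theta}+R^2e^{-\pi^2/(6h)}+R^2e^{-Qh}\big).\tag{2.8}
$$

*Restriction to nearby levels.* Let $v=P_0v$, $\zeta=\zeta_\nu$ and $u=(L-\zeta)^{-1}v$. Let $u_P$ be as in Lemma 2. The weight $w(\lambda)=(\lambda+|\zeta|)^{1/2}\langle\lambda/\mu\rangle^\theta$ has order $\frac12+\theta$. Céa's lemma and Lemma 1(a) give

$$
\|u-u_P\|_\zeta\lesssim\|(I-P)u\|_\zeta\lesssim4^{-\theta r'}\|w(L)u\|\lesssim4^{-\theta(r'-r)}|\zeta|^{-1/2}\|v\|.
$$

Define $Yv=P_1\sum_\nu c_\nu\zeta_\nu u_\nu^t$, where $u_\nu^t$ is the output of Lemma 2 for $\zeta_\nu$ and $P_0v$. Then

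$$
\|Y-P_1g(L)P_0\|\lesssim\omega R^2\big(4^{-\theta(r'-r)}+\varrho^t\big).\tag{2.9}
$$

Choose $\log R$, and then $1/h$, $Qh$, $r'$ and $t$, as sufficiently large fixed multiples of $r$. Now (2.8) and (2.9) imply (2.7), with $Q=O(r^2)$.

*Assembly.* Let $\tilde F$ be the sum of the maps $Y$ over all groups. By (2.7) and the order of the weights,

$$
\|w_2(\Lambda)(Y-P_1F(L)P_0)v\|\lesssim2^{-r}\|w_1(\Lambda)P_0v\|.
$$

Each level lies in the range of at most three projections $P_1$, so the sum of these errors is $\lesssim2^{-r}\|w_1(\Lambda)v\|$.

The remainder $F(L)-\sum P_1F(L)P_0$ contains only blocks with $|\ell-\ell'|>r$. By Lemma 1(b) and the Schur test, it contributes $\lesssim4^{-\theta r}\|w_1(\Lambda)v\|$. Lemma 1(a) now gives (2.6) for a suitable $r\simeq\log\epsilon^{-1}$. For real $v$ we keep the real part of the output, which does not increase the error.

A group requires $O(r^2)$ calls of Lemma 2, each with $s,t=O(r)$ and $\bar\ell=\min(\ell_*,\ell_0+r')$. Since $r'=O(r)$, only $O(1)$ groups have $\bar\ell=\ell_*$, and the dimensions of the others decrease geometrically. The total work is therefore $O(nr^4)$. All calls run concurrently, so the depth is $O(r)$. ∎

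## 3. MGRIT formulation and a multilevel convergence upper bound

The first time step will be computed separately. Until the proof of Theorem 2, we consider the steps $\tau_2,\dots,\tau_N$, with a starting value $V_{\rm in}$ at $t_1$ given in primal coordinates.

### 3.1. The V-cycle in difference form

Let $e_0=0$, $e_1=1$ and $e_{k+1}=\lceil3e_k/2\rceil$ for $k\ge1$. Put $p_k=2^{e_k}$. The mesh $\mathcal T_k$ groups the steps into consecutive intervals of $p_k$ steps, the last of which may be shorter. Let $K$ be the first level with a single interval. The coarsening factors $m_k=p_{k+1}/p_k$ satisfy

$$
m_k\le2p_k^{1/2},\qquad\sum_{j\le k}e_j\le3e_k,\qquad e_K\lesssim\log N,\qquad K\lesssim\log\log(N+2).\tag{3.1}
$$

For a union $I$ of consecutive steps, with length $|I|$, define the scalar functions

$$
x_I=|I|\psi,\qquad\Phi_I=\prod_{j\in I}(1+\tau_j\psi)^{-1},\qquad\Theta_I=\frac{1-\Phi_I}{x_I}.
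$$

When applied to a vector, such a function is evaluated at $L$. The *level-$k$ problem* is

$$
V_I=\Phi_IV_{I^-}+\Theta_Ib_I,\qquad I\in\mathcal T_k.\tag{3.2}
$$

Here $V_I$ is the value at the right end of $I$, and $V_{I^-}$ is the value at its left end, equal to $V_{\rm in}$ for the first interval. For $k=0$ and $b_j=\tau_jf_j$, this is (2.1).

Let $J=I_1\cup\dots\cup I_m\in\mathcal T_{k+1}$ with $I_i\in\mathcal T_k$. We write $i$ for the subscript $I_i$, and $V_0$ for the value at the left end of $J$. Set

$$
X=x_J,\qquad\Phi_{i,q}=\prod_{i<j\le q}\Phi_j,\qquad\bar b=\sum_{i=1}^mb_i,\qquad d_i=b_i-\frac{|I_i|}{|J|}\bar b.
$$

Since $\sum_{i\le q}\Phi_{i,q}(1-\Phi_i)=1-\Phi_{0,q}$, the recurrence (3.2) gives

$$
V_q-V_0=(1-\Phi_{0,q})(X^{-1}\bar b-V_0)+\sum_{i\le q}\Phi_{i,q}\Theta_id_i.\tag{3.3}
$$

Take $q=m$ and use $\sum_id_i=0$. We find that the values of $V$ at the C-points, that is, at the nodes of $\mathcal T_{k+1}$, solve the level-$(k+1)$ problem with

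$$
b_J=\bar b+\sum_{i=1}^mR_id_i,\qquad R_i=\frac{\Phi_{i,m}\Theta_i}{\Theta_J}-1.\tag{3.4}
$$

Next eliminate $X^{-1}\bar b-V_0$ from (3.3), using the same equation for $q=m$. This gives the values at the remaining points, the F-points:

$$
V_q=V_0+H_q(V_m-V_0)+\sum_{i=1}^mZ_{q,i}d_i,\tag{3.5}
$$

where

$$
H_q=\frac{1-\Phi_{0,q}}{1-\Phi_J},\qquad Z_{q,i}=\big(\mathbf 1_{i\le q}\Phi_{i,q}-H_q\Phi_{i,m}\big)\Theta_i.
$$

Formula (3.4) is ideal restriction, and (3.5) is ideal interpolation combined with F-relaxation. Unlike the usual one-sided interpolation, (3.5) uses both ends of $J$. Every operator in these two formulas acts on a difference.

A tilde now denotes the approximation of Theorem 1 with a tolerance $\epsilon_k$, which is fixed in (3.12).

**Algorithm 1.** $\tilde V=\mathrm{MGRIT}(k,V_{\rm in},b)$.

**Step 1.** If $k=K$, return $\tilde\Phi_IV_{\rm in}+\tilde\Theta_Ib_I$ for the single interval $I$.

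**Step 2.** For all $J\in\mathcal T_{k+1}$ in parallel, form $\bar b$, the $d_i$, and $\tilde b_J=\bar b+\sum_i\tilde R_id_i$.

**Step 3.** Obtain the values at the C-points from $\mathrm{MGRIT}(k+1,V_{\rm in},\tilde b)$.

**Step 4.** For all $J$ and all $0<q<m$ in parallel, set
$$\tilde V_q=\tilde V_0+\tilde H_q(\tilde V_m-\tilde V_0)+\sum_i\tilde Z_{q,i}d_i.$$

Right-hand sides are stored in dual coordinates and solution values in primal coordinates. The only conversions needed are exact multiplications by the mass matrix.

### 3.2. A multilevel convergence analysis

For a sequence $V$ on level $k$, put $\delta V_I=V_I-V_{I^-}$ and

$$
|V|_k=\max_{I\in\mathcal T_k}\|V_I\|+\Big(\sum_{I\in\mathcal T_k}\|x_I^{1/2}V_I\|^2\Big)^{1/2},\qquad
\mathcal N_k(V)=|\delta V|_k+\hat\varepsilon\,|V|_k,
$$

where $0<\hat\varepsilon\le\frac12$ is fixed.

Let $\kappa_k=(2p_{k+1})^{1+\gamma}$. Then $m_k\le\kappa_k$. By (2.2), any two intervals of $\mathcal T_k\cup\mathcal T_{k+1}$ lying in the same or in adjacent intervals of $\mathcal T_{k+1}$ have length ratio at most $\kappa_k$. Below, $\kappa=\kappa_k$, and $c$ is an exponent that depends only on $\mathcal J_0$ and may change between occurrences. Since $\kappa\ge4$, the factor $\kappa^c$ absorbs constants.

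**S1. Bounds on the symbols.** In this stage, symbols are evaluated at $\zeta\in\Sigma$, while $x_I$ and $X$ in the upper and lower bounds are evaluated at $|\zeta|$. By (2.3),

$$
|\Phi_I|\le(1+x_I/3)^{-1},\qquad1-|\Phi_I|\le|1-\Phi_I|\le\min\{2,3x_I\}.
$$

Therefore $|1-\Phi_I|\simeq x_I/(1+x_I)$ and $|\Theta_I|\simeq1/(1+x_I)$. Telescoping gives

$$
\Theta_I=\sum_{j\in I}\frac{\tau_j}{|I|}\prod_{j'\in I,\ j'\ge j}(1+\tau_{j'}\psi)^{-1},
$$

so $|1-\Theta_I|\lesssim x_I$. Consequently, $|R_i|\lesssim X$ if $X\le1$, and $|R_i|\lesssim(1+X)/(1+x_i)\le\kappa$ in all cases. Altogether,

$$
|R_i|\lesssim\frac{\kappa X}{1+X},\qquad|H_q|\lesssim1,\qquad|Z_{q,i}|\lesssim\frac{\kappa}{1+X}.
$$

By (2.3), the weights $X^{\pm1/2}$, $(1+X)^{\pm1/2}$ and $X^{1/2}/(1+X)$ have order $\frac12$. Theorem 1 thus gives

$$
\begin{aligned}
\|X^{-1/2}(\tilde R_i-R_i)v\|+\|X^{1/2}(\tilde Z_{q,i}-Z_{q,i})v\|&\lesssim\kappa\epsilon_k\|X^{1/2}(1+X)^{-1}v\|,\\
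\|(\tilde Z_{q,i}-Z_{q,i})v\|&\lesssim\kappa\epsilon_k\|(1+X)^{-1/2}v\|,\\
\|w(\tilde H_q-H_q)v\|&\lesssim\epsilon_k\|wv\|,\qquad w\in\{1,X^{1/2}\}.
\end{aligned}\tag{3.6}
$$

**S2. Stability on every level.** On the positive axis, $0<\Phi_I\le(1+x_I)^{-1}$ and $0<\Theta_I\le2(1+x_I)^{-1}$. For each eigencomponent of a solution of (3.2),

$$
(1+x_I)|V_I|\le|V_{I^-}|+2|b_I|.
$$

Multiplication by $|V_I|$ and Young's inequality give $(1+x_I)|V_I|^2\le|V_{I^-}|^2+4|b_I|^2/x_I$. Summing over intervals and eigencomponents, we obtain

$$
|V|_k\le2\Big(\|V_{\rm in}\|^2+4\sum_{I\in\mathcal T_k}\|x_I^{-1/2}b_I\|^2\Big)^{1/2}.\tag{3.7}
$$

**S3. The differences of the data are controlled by the increments.** Equation (3.2) can be rewritten as

$$
b_I=x_IV_I+D_I\,\delta V_I,\qquad D_I=\frac{x_I\Phi_I}{1-\Phi_I},\tag{3.8}
$$

and $0\le D_I\le1$ on the positive axis. With $\vartheta_i=|I_i|/|J|$, it follows that

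$$
d_i=\vartheta_iX\Big(V_i-\sum_q\vartheta_qV_q\Big)+D_i\delta V_i-\vartheta_i\sum_qD_q\delta V_q.
$$

Each $V_i-V_q$ is, up to sign, a sum of increments inside $J$. Hence, for any function $w$ of $L$,

$$
\|w(1+X)^{-1}d_i\|\le3\sum_{q=1}^m\|w\,\delta V_q\|.
$$

Put $a_J=\sum_q\|X^{1/2}\delta V_q\|$ and $a_J'=\sum_q\|\delta V_q\|$. The choices $w=X^{1/2}$ and $w=(1+X)^{1/2}$, together with the Cauchy–Schwarz inequality, give

$$
\begin{gathered}
\|X^{1/2}(1+X)^{-1}d_i\|\le3a_J,\qquad\|(1+X)^{-1/2}d_i\|\le3(a_J+a_J'),\\
\Big(\sum_Ja_J^2\Big)^{1/2}+\max_Ja_J'\le\kappa\,|\delta V|_k.
\end{gathered}\tag{3.9}
$$

**S4. Induction over the levels.** We choose the tolerances so that, for every input on level $k$, the output $\tilde V$ and the exact solution $V$ satisfy

$$
|\tilde V-V|_k\le\eta_k\,\mathcal N_k(V),\tag{3.10}
$$

where $\eta_0=\eta\le\frac12$.

On level $K$, apply Theorem 1 with $w_1=(1+x_I)^{-1/2}$ and $w_2=(1+x_I)^{1/2}$. Using (3.8) and $V_{\rm in}=V_I-\delta V_I$, we get

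$$
|\tilde V-V|_K\lesssim\epsilon_K\big(\|V_{\rm in}\|+\|(1+x_I)^{-1/2}b_I\|\big)\lesssim\epsilon_K\big(|V|_K+|\delta V|_K\big).
$$

Thus (3.10) holds for $k=K$ if $\epsilon_K$ is a small fixed multiple of $\hat\varepsilon\eta_K$.

Now let $k<K$, and assume (3.10) on level $k+1$. Let $V^c$ be the restriction of $V$ to the C-points. Let $V'$ be the *exact* level-$(k+1)$ solution for the computed data $\tilde b$. By (3.6) and (3.9),

$$
\|X^{-1/2}(\tilde b_J-b_J)\|\le\kappa^c\epsilon_ka_J.
$$

The difference $V'-V^c$ has starting value zero, so (3.7) gives

$$
|V'-V^c|_{k+1}\le\kappa^c\epsilon_k|\delta V|_k.
$$

This estimate uses only the stability of the exact coarse problem. An error made on level $k$ therefore does not pick up the factors $\kappa_j$ of coarser levels.

A coarse increment is a sum of at most $\kappa$ fine increments, and neighboring lengths differ by a factor of at most $\kappa$. Hence

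$$
\mathcal N_{k+1}(V^c)\le\kappa^c\mathcal N_k(V),\qquad\mathcal N_{k+1}(V'-V^c)\le\kappa^c|V'-V^c|_{k+1}.
$$

So $\mathcal N_{k+1}(V')\le\kappa^c\mathcal N_k(V)$. Let $g$ be the output of Step 3 minus $V^c$. The induction hypothesis gives

$$
|g|_{k+1}\le\eta_{k+1}\mathcal N_{k+1}(V')+|V'-V^c|_{k+1}\le\kappa^c(\eta_{k+1}+\epsilon_k)\,\mathcal N_k(V).\tag{3.11}
$$

Let $g_0$ and $g_m$ be the values of $g$ at the ends of $J$, with $g_0=0$ on the first interval. Subtracting (3.5) from Step 4 gives

$$
\tilde V_q-V_q=g_0+\tilde H_q(g_m-g_0)+(\tilde H_q-H_q)(V_m-V_0)+\sum_i(\tilde Z_{q,i}-Z_{q,i})d_i.
$$

By (3.6) and (3.9),

$$
\begin{aligned}
\|X^{1/2}(\tilde V_q-V_q)\|&\le\kappa^c\big(\|X^{1/2}g_0\|+\|X^{1/2}g_m\|+\epsilon_ka_J\big),\\
\|\tilde V_q-V_q\|&\le\kappa^c\big(\|g_0\|+\|g_m\|+\epsilon_k(a_J+a_J')\big).
\end{aligned}
$$

Both bounds also hold for $q=m$. Square the first, multiply it by $\vartheta_q$, and sum over $q$ and $J$, comparing adjacent lengths in the term with $g_0$. Take the maximum in the second. By (3.9) and (3.11), there is a fixed exponent $c_*\ge1$ such that

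$$
|\tilde V-V|_k\le\kappa_k^{c_*}(\eta_{k+1}+\epsilon_k)\,\mathcal N_k(V).
$$

The induction closes with the choices

$$
\epsilon_k=\eta_{k+1}=\tfrac12\kappa_k^{-c_*}\eta_k\quad(k<K),\qquad\epsilon_K=c_0\hat\varepsilon\eta_K,\tag{3.12}
$$

where $c_0>0$ is a small constant.

The four stages lead to the main result.

**Theorem 2.** *In the setting of Section 2.1, let $\psi$ be positive real and let the time mesh satisfy (2.2). Let $\eta,\varepsilon\in(0,\frac12]$. One approximate time step followed by one call of Algorithm 1 yields, for all data, the nodal values of a sequence $\tilde U$ with*

$$
|||\tilde U-U|||\le\eta\,|||\delta U|||+\varepsilon\,|||U|||.\tag{3.13}
$$

*Given the data-independent scalar coefficients, the algorithm satisfies*

$$
\begin{aligned}
\text{work}&\lesssim n\big[N(1+\gamma+\log\eta^{-1})^4+\log^4\varepsilon^{-1}\big],\\
\text{depth}&\lesssim\log n+(1+\gamma)\log N+\log\varepsilon^{-1}+\log\eta^{-1}\,\log\log(N+2).
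\end{aligned}
$$

*The constants depend only on $\mathcal J_0$.*

*For fixed $\gamma$ and $\eta$, the coefficients are obtained from $O(\log n\,\log^2(N/\varepsilon))$ values of $\psi$, with additional work $O(N\log n\,\log^2(N/\varepsilon))$ and depth $O(\log N)$. In this setup an elementary function counts as one operation.*

**Proof.** Compute $\tilde U_1$ by applying Theorem 1, with $F=(1+\tau_1\psi)^{-1}$ and tolerance $\epsilon_*$, to $U_0+\tau_1f_1$. The weights $(1+\tau_1\psi)^{\mp1/2}$ give

$$
\|(1+\tau_1A)^{1/2}(\tilde U_1-U_1)\|\lesssim\epsilon_*\|(1+\tau_1A)^{1/2}U_1\|\le\epsilon_*|||U|||.
$$

Let $U'$ satisfy $U_1'=\tilde U_1$ and solve (2.1) for $j\ge2$. By (3.7) and (2.2),

$$
|||U'-U|||+|||\delta(U'-U)|||\lesssim2^{\gamma/2}\epsilon_*|||U|||.
$$

Run Algorithm 1 on level $0$ with $V_{\rm in}=\tilde U_1$ and $\hat\varepsilon=\varepsilon/4$. By (3.10),

$$
|||\tilde U-U'|||\le\eta\big(|||\delta U'|||+\tfrac14\varepsilon|||U'|||\big).
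$$

Taking $\epsilon_*$ to be a small multiple of $2^{-\gamma}\varepsilon$ proves (3.13).

By (3.1) and (3.12),

$$
\log\epsilon_k^{-1}\lesssim\log\eta^{-1}+(1+\gamma)(1+e_k)\qquad(k<K).
$$

The same bound holds for $k=K$ with $\log\varepsilon^{-1}$ added.

A level $k<K$ has at most $2N/p_k$ intervals. It therefore needs $O(Nm_k/p_k)=O(N2^{-e_k/2})$ operator applications and vector additions. By Theorem 1, these levels have total work

$$
\lesssim Nn\sum_k2^{-e_k/2}\big(\log\eta^{-1}+(1+\gamma)(1+e_k)\big)^4\lesssim Nn(1+\gamma+\log\eta^{-1})^4.
$$

Level $K$ and the first step need three applications. Their work is within the stated bound because $\log^4N\lesssim N$. The input and output transforms have work $O(Nn)$.

Within Step 2, and within Step 4, all operator applications are concurrent. Level $k<K$ thus has depth $O(\log\epsilon_k^{-1}+\log m_k)$. Sum these depths using (3.1), and add level $K$, the first step and the two transforms. This gives the depth bound.

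Finally, all operators on level $k$ share the same $O(\log n\,\log^2\epsilon_k^{-1})$ quadrature nodes. At each node, all symbols follow from one value of $\psi$. We form the products $\Phi_I$, and then the $\Phi_{i,q}$ by parallel prefix multiplication, in work $O(N)$ and depth $O(\log N)$. Summing over $k$ by (3.1) gives the setup cost. ∎

**Remark 1.** Fix $\gamma$, $\eta$ and $p\ge1$, and take $\varepsilon=(Nn)^{-p}$. If $N\ge\log^4n$ and $n\ge\log^3N$, the work is $O(Nn)$ and the depth is $O(\log(Nn))$. These bounds include the setup, except for the $O(\log^3(Nn))$ evaluations of $\psi$. The classical heat equation is the case $\psi(\zeta)=\zeta$.

**Remark 2.** Algorithm 1 is intrusive: it uses the spatial hierarchy and the symbol $\psi$. Theorem 2 makes no claim about MGRIT with rediscretized coarse propagators, as used in [9, 12].

### 3.3. Specific application

Let $0<\alpha<2$, $\beta=1-\alpha$ and $d_\alpha=2^\beta\Gamma(1-\alpha/2)/\Gamma(\alpha/2)$. Let $\mathbb Z_M$ be any finite element space on $[0,\mathcal Z]$ whose functions are continuous and vanish at $\mathcal Z$, but do not all vanish at $0$. The scheme of [2, 12] seeks $\mathcal U_j\in S\otimes\mathbb Z_M$, with trace $U_j=\mathcal U_j(\cdot,0)$, such that

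$$
\Big(\frac{U_j-U_{j-1}}{\tau_j},v(\cdot,0)\Big)+\frac1{d_\alpha}\int_{\Omega\times(0,\mathcal Z)}z^\beta\,\nabla\mathcal U_j\cdot\nabla v=(f_j,v(\cdot,0))\tag{3.14}
$$

for all $v\in S\otimes\mathbb Z_M$. Hofreither [25] observed that such discretizations amount to rational approximations. We need only the following property.

**Theorem 3.** *The traces in (3.14) solve (2.1) for a positive real function $\psi$. Under (2.2), Theorem 2 therefore computes them with constants independent of $\alpha$, $\mathcal Z$ and $\mathbb Z_M$.*

**Proof.** For $\operatorname{Re}\zeta>0$, define

$$
q_\zeta(y,v)=d_\alpha^{-1}\int_0^{\mathcal Z}z^\beta(y'\bar v'+\zeta y\bar v)\,dz.
$$

Its real part is coercive on $\mathbb Z_M$. Hence there is a unique $y_\zeta\in\mathbb Z_M$ with $y_\zeta(0)=1$ and $q_\zeta(y_\zeta,v)=0$ whenever $v(0)=0$. It depends holomorphically on $\zeta$.

Fix a real $y_*\in\mathbb Z_M$ with $y_*(0)=1$, and put $\psi(\zeta)=q_\zeta(y_\zeta,y_*)$. This function is holomorphic, and it is real for $\zeta>0$. It also equals $q_\zeta(y_\zeta,y_\zeta)$, so its real part is positive.

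Expand (3.14) in eigenfunctions of $L$. Test functions with zero trace show that the component for an eigenvalue $\lambda$ is its trace times $y_\lambda$. Testing with $y_*$ gives (2.1). ∎

For linear elements with $M$ points, one value of $\psi$ costs $O(M)$ operations by tridiagonal elimination. This is the only place where $M$ enters. The values of $\mathcal U_j$ at $z>0$ are never formed.

## 4. Sharpness of the estimates

### 4.1. Comparison with the time discretization error

Let $u_h$ solve $u_h'+Au_h=f_j$ on $(t_{j-1},t_j]$, with $u_h(0)=U_0$. Let $\bar U$ equal $U_j$ on this interval, and let $\hat U$ be the piecewise linear interpolant of the $U_j$. We measure the time discretization error by

$$
\mathcal E=\sup_{0<t\le T}\|u_h-\bar U\|+\Big(\|u_h(T)-U_N\|^2+\int_0^T\big(\|u_h-\bar U\|_A^2+\|u_h-\hat U\|_A^2\big)dt\Big)^{1/2}.
$$

We recall an identity from the a posteriori theory of backward Euler [26]. Test $(u_h-\hat U)'+A(u_h-\bar U)=0$ with $2(u_h-\hat U)$ and integrate. This shows that the expression under the square root equals

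$$
\int_0^T\|\bar U-\hat U\|_A^2\,dt=\frac13\sum_{j=1}^N\tau_j\|U_j-U_{j-1}\|_A^2.
$$

Since $u_h$ is continuous, we also have $\|\delta U_j\|\le2\sup_t\|u_h-\bar U\|$ for $j\ge2$. Thus $|||\delta U|||\le2\mathcal E$, and (3.13) implies

$$
|||\tilde U-U|||\le2\eta\,\mathcal E+\varepsilon\,|||U|||.
$$

This comparison holds for each individual data set and assumes no convergence rate.

### 4.2. A lower bound on the depth

The output has $Nn$ entries, so linear work is optimal. The next result, in the spirit of [14], shows that the depth in Remark 1 also has optimal order whenever $n$ is bounded by a power of $N$.

**Theorem 4.** *Fix a positive real $\psi$, and let $T=1$ and $\tau_j=\tau=1/N$. There is $N_0$, depending only on $\psi$ and $\mathcal J_0$, with the following property. If $N\ge N_0$, every algorithm that satisfies (3.13) for all data, with $\eta\le\frac12$ and $\varepsilon\le1/N$, has depth greater than $\log_2N-1$.*

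**Proof.** Let $\phi$ be a normalized eigenfunction for the smallest eigenvalue $\lambda_1$ of $L$, and put $a=\psi(\lambda_1)$. Since $\lambda_1\simeq1$, (2.3) gives $a\lesssim\psi(1)$.

Take $U_0=0$ and $f_j=\xi_j\phi$, where the $\xi_j$ are independent uniform signs. Then $\|U_j\|\le\min(1,1/a)$ and $\|\delta U_j\|\le2\tau$. Hence (3.13) gives

$$
\|\tilde U_N-U_N\|\le2(1+\sqrt a)/N.\tag{4.1}
$$

On the other hand, $U_N=\sum_jc_j\xi_j\phi$, where $c_j=\tau(1+\tau a)^{-(N-j+1)}\ge\tau e^{-a}$.

Suppose that the depth is at most $\log_2N-1$. Then each nodal value $\tilde U_N(x)$ depends on at most $N/2$ inputs, and so on at most $N/2$ of the signs. Conditioning on these signs gives

$$
\mathbb E\,|\tilde U_N(x)-U_N(x)|^2\ge\frac{e^{-2a}}{2N}\,\phi(x)^2.
$$

The lumped and exact $L^2$ norms are equivalent on $S$. Summing over the nodes therefore yields $\mathbb E\|\tilde U_N-U_N\|^2\gtrsim e^{-2a}/N$. For large $N$ this contradicts (4.1). ∎

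## 5. Conclusions

We have shown that the backward Euler finite element scheme for the spectral fractional heat equation can be solved to time discretization accuracy, up to an algebraically small tolerance, with linear work and logarithmic depth. The result holds for uniformly refined spatial meshes and time meshes satisfying (2.2), in the range of $N$ and $n$ given in Remark 1. It is uniform in the fractional order, and the extended variable affects only a scalar setup.

These are complexity bounds in exact arithmetic and without communication costs. We have not optimized the constants or implemented the method. Rounding errors, higher-order time discretizations, locally refined spatial meshes and time-dependent coefficients remain to be studied.
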